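# Parity Games Simplify Bayesian Experimental Design for Shapley Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

ShaplEIG (Rundel et al., 2026a) estimates the Shapley values of a costly game by querying the coalitions with the largest expected information gain under a Gaussian process surrogate. Its main theorem states that, for $p$ players and at iteration $t$, this gain can be computed in $\mathcal O(p^4+t^3)$ operations. The difficult term is a sum over all *pairs* of coalitions, which existing proofs handle with bivariate generating polynomials or bivariate quadrature.

We give a shorter, elementary proof. The Hamming kernel is diagonal in the basis of parity games, and the Shapley values of a parity game follow from symmetry. The sum over pairs thus becomes a sum over *single* sets, which a one-line recurrence evaluates. The argument covers arbitrary lengthscales and gives the stronger bound $\mathcal O(p^3+t^3)$.

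## 1 Introduction

The Shapley value (SV; Shapley, 1953) divides the payoff of a cooperative game among its $p$ players. It depends on all $2^p$ coalition values, of which only a few can be obtained when each requires, say, retraining a model. The choice of coalitions then matters.

*Bayesian experimental design* (BED; Lindley, 1956) makes this choice by maximizing the *expected information gain* (EIG). Rundel et al. (2026a) apply it to SVs with a Gaussian process (GP) surrogate, and their Theorem 3.1 bounds the cost of the EIG by $\mathcal O(p^4+t^3)$. Most of their proof concerns the prior covariance of the SVs. A later proof (Rundel et al., 2026b) expresses this covariance through double integrals and evaluates them by Gauss–Legendre quadrature, at the same exact cost.

This note makes *two contributions*:

- We reprove the theorem with the bound $\mathcal O(p^3+t^3)$. Apart from Gaussian conditioning, the proof uses only the distributive law, the basic properties of SVs, and double counting. It is given in full in Appendix A.1.
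- In a separate refinement, we compute the prior covariance of the SVs exactly in $\mathcal O(p^2)$, the order of its number of entries (Appendix A.2).

## 2 Methodological Background

### 2.1 Shapley Values

Let $P=\{1,\dots,p\}$, and identify a coalition $S\subseteq P$ with its indicator vector $\mathbf 1_S\in\{0,1\}^p$. A game $\nu:2^P\to\mathbb R$ has the SVs

$$
\phi_i(\nu)=\sum_{S\subseteq P\setminus\{i\}}\frac{\nu(S\cup\{i\})-\nu(S)}{p\binom{p-1}{|S|}},\qquad i\in P .
$$

Viewing $\nu$ as a vector in $\mathbb R^{2^p}$, we write $\boldsymbol\phi=\mathbf A\nu$ with $\mathbf A\in\mathbb R^{p\times 2^p}$.

The formula averages the marginal contribution of $i$ over all orderings of the players. Hence a player who never changes the value receives zero, interchangeable players receive the same amount, and, by telescoping, $\sum_i\phi_i(\nu)=\nu(P)-\nu(\emptyset)$.

### 2.2 Bayesian Experimental Design

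The EIG of an observation $y$ about $\boldsymbol\phi$, given earlier observations $\mathbf Y$, is the mutual information $I(\boldsymbol\phi;y\mid\mathbf Y)$. We use three textbook facts (Cover & Thomas, 2006; Rasmussen & Williams, 2006):

- By the symmetry of mutual information, the EIG equals $H(y\mid\mathbf Y)-H(y\mid\boldsymbol\phi,\mathbf Y)$, where $H$ is differential entropy.
- A Gaussian variable of variance $v$ has entropy $\frac12\log(2\pi e v)$.
- If $(\mathbf X,y)$ is Gaussian with positive definite covariance, then $y$ given any value of $\mathbf X$ is Gaussian with variance

$$
\operatorname{Var}(y\mid\mathbf X)=\operatorname{Var}(y)-\operatorname{Cov}(y,\mathbf X)\operatorname{Cov}(\mathbf X)^{-1}\operatorname{Cov}(\mathbf X,y). \tag{1}
$$

## 3 BED for SV Estimation

### 3.1 GP Surrogate with Hamming Kernel

The setting is that of Rundel et al. (2026a). The game has a GP prior with kernel

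$$
k(\mathbf z,\mathbf z')=\prod_{r:\,z_r\ne z'_r}\beta_r,\qquad \beta_r=\exp(-\ell_r^{-2})\in(0,1),
$$

on $\{0,1\}^p$. The lengthscales $\ell_1,\dots,\ell_p$ are arbitrary and fixed within an iteration. Let $\mathbf K\in\mathbb R^{2^p\times2^p}$ be the full kernel matrix.

At iteration $t$, the vector $\mathbf Y$ holds evaluations of $t-1$ given coalitions, and $y=\nu(\mathbf z)+\epsilon$ is the evaluation of a candidate $\mathbf z$. Each evaluation carries independent Gaussian noise of variance $\sigma_\epsilon^2>0$. Costs count exact operations on real numbers, including $\exp$ and $\log$.

### 3.2 Closed-form EIG

As we verify in Theorem A.3, the facts in Section 2.2 give

$$
\mathrm{EIG}(\mathbf z)=\frac12\log\frac{\operatorname{Var}(y\mid\mathbf Y)}{\operatorname{Var}(y\mid\boldsymbol\phi,\mathbf Y)}. \tag{2}
$$

The two variances are the arguments of the two logarithms in Rundel et al. (2026a, Section 3.4). By (1), they are determined by kernel values, the noise variance, and the *linear* and *quadratic terms*

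$$
\mathbf b(\mathbf z):=\operatorname{Cov}(\boldsymbol\phi,\nu(\mathbf z))=\mathbf A\,k(\cdot,\mathbf z),
\qquad
\mathbf M:=\operatorname{Cov}(\boldsymbol\phi)=\mathbf A\mathbf K\mathbf A^\top .
$$

### 3.3 Efficient Computation

**Naive EIG Computation.** As written, an entry of $\mathbf b(\mathbf z)$ has $2^p$ summands and an entry of $\mathbf M$ has $4^p$.

**Efficient EIG Computation.** The following result implies Theorem 3.1 of Rundel et al. (2026a). Under their standing assumption $t>p$, its bound is $\mathcal O(t^3)$.

**Theorem 3.1.** *For all $p,t\ge1$ and all lengthscales, $\mathcal O(p^3+t^3)$ operations suffice to evaluate $\mathrm{EIG}(\mathbf z)$ exactly at any $\mathbf z\in\{0,1\}^p$.*

*Proof.* Appendix A.1 contains the complete argument. Expanding the kernel in parity games reduces $\mathbf b(\mathbf z)$ to one run of an $\mathcal O(p^2)$ recurrence (Theorem A.1). It reduces $\mathbf M$ to $p+1$ runs of the same recurrence (Theorem A.2). Two matrix inversions then yield (2) (Theorem A.3). ∎

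**Vectorized EIG Computation.** The inverted matrices do not depend on the candidate. A candidate set $\mathbf W$ therefore costs $\mathcal O\big(p^3+t^3+|\mathbf W|(p^2+t^2)\big)$, as shown at the end of Appendix A.1.

## 4 Related Work

The closest works are the two existing proofs. Rundel et al. (2026a) compute the linear term with elementary symmetric polynomials, in the manner of Mohammadi et al. (2025a). For the quadratic term, they group coalition pairs by sizes and memberships, encode the groups in bivariate polynomials, and propagate contracted prefix and suffix tables.

Rundel et al. (2026b, Section 3.2) instead write each Shapley weight as a Beta integral, following Owen (1972) and work on product games such as Mohammadi et al. (2026). They derive a single integral for the linear term and separate double integrals for the diagonal and off-diagonal entries of $\mathbf M$. They then invoke the exactness of Gauss–Legendre quadrature and use leave-one-out products.

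Both proofs keep one variable for each of the two factors $\mathbf A$ in $\mathbf M$. Diagonalizing $\mathbf K$ first removes the second variable, so the quadratic term needs no algorithm of its own.

| Quadratic term | Rundel et al. (2026a) | Rundel et al. (2026b) | Theorem A.2 |
|---|---|---|---|
| Representation | bivariate polynomials | double integrals | one sum over sets |
| Off-diagonal and diagonal entries | 16 and 4 bilinear forms | two formulas | one formula |
| Evaluation | contracted tables | tensor quadrature | recurrence of the linear term |
| Exact cost | $\mathcal O(p^4)$ | $\mathcal O(p^4)$ | $\mathcal O(p^3)$ |

Zhou et al. (2026) obtain both terms from symmetry and efficiency when the kernel is invariant under relabeling the players. For the Hamming kernel, this requires equal lengthscales. Mohammadi et al. (2025b) use uncorrelated functional components to obtain SV moments for a different game, which explains the predictions of functional ANOVA GPs.

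Our three lemmas are known individually, and we prove each of them.

- Lemma 1 is the spectral expansion of the diffusion kernel on the hypercube (Kondor & Lafferty, 2002; Deshwal et al., 2021). It also appears in Bayesian factorial design (Joseph, 2006).
- Lemma 2 underlies Fourier methods for SVs (Gorji et al., 2025; Kang et al., 2025; Fumagalli et al., 2026).
- Lemma 3 and the identities in Appendix A.2 are unnormalized forms of formulas for inclusion probabilities in conditional Poisson sampling (Chen et al., 1994; Aires, 1999; Tillé, 2006).

Exchanging the arguments of the mutual information is likewise standard (Houlsby et al., 2011). What we add is the combination of these facts into formula (5) for the quadratic term, and the resulting proof and bounds.

## 5 Conclusion

In the parity basis, the linear and quadratic terms of the EIG are sums of the same kind, and one recurrence evaluates both. This shortens the proof of the ShaplEIG theorem and removes its quartic term.

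Our bounds, like the original one, count operations in exact arithmetic. The recurrence involves subtraction, and we make no claim about its floating-point stability. Quadrature may remain preferable in implementations.

## A Methodology

### A.1 Efficient EIG Computation

For $\mathbf a\in\mathbb R^p$ and $U\subseteq P$, write $\mathbf a^U=\prod_{r\in U}a_r$. The *parity game* of $U$ is $\chi_U(\mathbf z)=\prod_{r\in U}(2z_r-1)$.

**Lemma 1 - Expanding the kernel.** *Let $\theta_r=\frac{1-\beta_r}{1+\beta_r}>0$ and $c=\prod_r(1+\theta_r)^{-1}$. Then*

$$
\mathbf K=c\sum_{U\subseteq P}\boldsymbol\theta^U\,\chi_U\chi_U^\top .
$$

*Proof.* We have

$$
k(\mathbf z,\mathbf z')=\prod_{r=1}^p\frac{1+\theta_r(2z_r-1)(2z'_r-1)}{1+\theta_r},
$$

because the $r$-th factor is $1$ if $z_r=z'_r$ and $\frac{1-\theta_r}{1+\theta_r}=\beta_r$ otherwise. Multiply out the numerators. ∎

**Lemma 2 - SVs of a parity game.** *Let $w_m=2/m$ for odd $m$ and $w_m=0$ for even $m$. Then $\mathbf A\chi_U=w_{|U|}\mathbf 1_U$.*

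*Proof.* Players outside $U$ never change the value and receive zero. The members of $U$ are interchangeable, so they receive equal shares of $\chi_U(P)-\chi_U(\emptyset)=1-(-1)^{|U|}$. ∎

**Lemma 3 - Computing sums over sets of size $m$.** *For any $\mathbf a\in\mathbb R^p$, the vectors*

$$
\mathbf v_m(\mathbf a):=\sum_{|U|=m}\mathbf a^U\,\mathbf 1_U\in\mathbb R^p,\qquad m=1,\dots,p,
$$

*can be computed in $\mathcal O(p^2)$ operations in total.*

*Proof.* We have $\mathbf v_1=\mathbf a$ and

$$
v_{m+1,i}=a_i\Big(\frac1m\sum_{r=1}^p v_{m,r}-v_{m,i}\Big). \tag{3}
$$

Indeed, $\sum_r v_{m,r}$ counts each set of size $m$ exactly $m$ times. The bracket is therefore the sum of $\mathbf a^U$ over the sets of size $m$ that avoid $i$. Adjoining $i$ multiplies each term by $a_i$ and produces each set of size $m+1$ containing $i$ once. The sum over $r$ is shared by all $i$, so each step costs $\mathcal O(p)$. ∎

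**Theorem A.1.** *The linear term $\mathbf b(\mathbf z)$ can be computed in $\mathcal O(p^2)$ operations.*

*Proof.* Put $a_r=\theta_r(2z_r-1)$. By Lemmas 1 and 2,

$$
\mathbf b(\mathbf z)=c\sum_U\boldsymbol\theta^U\chi_U(\mathbf z)\,w_{|U|}\mathbf 1_U=c\sum_{m=1}^p w_m\,\mathbf v_m(\mathbf a).
$$

Apply Lemma 3. ∎

**Theorem A.2.** *The quadratic term $\mathbf M$ is positive definite and can be computed in $\mathcal O(p^3)$ operations.*

*Proof.* By Lemmas 1 and 2,

$$
\mathbf M=c\sum_U\boldsymbol\theta^U\,w_{|U|}^2\,\mathbf 1_U\mathbf 1_U^\top . \tag{4}
$$

Every summand is positive semidefinite, and the singletons contribute the positive definite matrix $4c\operatorname{diag}(\boldsymbol\theta)$.

The $j$-th column of (4) is the sum of $c\,\boldsymbol\theta^Uw_{|U|}^2\mathbf 1_U$ over the sets containing $j$. These are exactly the terms removed by setting the $j$-th entry of $\boldsymbol\theta$ to zero in $\boldsymbol\theta^U$. Writing $\boldsymbol\theta_{-j}\in\mathbb R^p$ for the resulting vector, we obtain

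$$
\mathbf M_{\cdot,j}=c\sum_{m=1}^p w_m^2\,\big(\mathbf v_m(\boldsymbol\theta)-\mathbf v_m(\boldsymbol\theta_{-j})\big). \tag{5}
$$

Apply Lemma 3 to the $p+1$ vectors $\boldsymbol\theta,\boldsymbol\theta_{-1},\dots,\boldsymbol\theta_{-p}$. ∎

**Theorem A.3.** *The EIG equals (2) and can be computed in $\mathcal O(p^3+t^3)$ operations.*

*Proof.* The Gaussian vector $(\boldsymbol\phi,\mathbf Y,y)\in\mathbb R^{p+t}$ has covariance

$$
\begin{pmatrix}\mathbf M&\mathbf B\\ \mathbf B^\top&\mathbf K_t+\sigma_\epsilon^2\mathbf I\end{pmatrix}.
$$

Here $\mathbf K_t$ is the kernel matrix of the $t-1$ evaluated coalitions and the candidate, and the columns of $\mathbf B$ are their linear terms.

This covariance is positive definite. A linear combination involving an evaluation has positive variance because of that evaluation's independent noise. A nonzero combination of the SVs alone has positive variance by Theorem A.2. The facts in Section 2.2 therefore apply, and subtracting the two Gaussian entropies gives (2).

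Forming $\mathbf M$ costs $\mathcal O(p^3)$ by Theorem A.2, forming $\mathbf B$ costs $\mathcal O(tp^2)$ by Theorem A.1, and forming $\mathbf K_t$ costs $\mathcal O(t^2p)$. Evaluating (1) for $\mathbf X=\mathbf Y$ and for $\mathbf X=(\boldsymbol\phi,\mathbf Y)$ takes two inversions of order less than $p+t$. The total is $\mathcal O((p+t)^3)=\mathcal O(p^3+t^3)$. ∎

This completes the proof of Theorem 3.1.

**Vectorized Computation.** Neither choice of $\mathbf X$ involves the candidate, so both inverses are computed once. Each candidate then needs one linear term, $t-1$ kernel values, and two quadratic forms. This costs $\mathcal O(p^2+tp+(p+t)^2)=\mathcal O(p^2+t^2)$ per candidate.

### A.2 The Quadratic Term in Quadratic Time

The following refinement is not needed for Theorem 3.1.

**Theorem A.4.** *The matrix $\mathbf M$ can be computed with $\mathcal O(p^2)$ arithmetic operations and comparisons.*

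*Proof.* By (4), $M_{ii}=c\sum_m w_m^2v_{m,i}(\boldsymbol\theta)$, so one application of Lemma 3 gives the whole diagonal. Now let $i\ne j$.

*Distinct parameters.* Put $R=c\sum_{V\subseteq P\setminus\{i,j\}}w_{|V|+1}^2\boldsymbol\theta^V$. By (4), $M_{ii}-M_{ij}=\theta_iR$ and $M_{jj}-M_{ij}=\theta_jR$. Eliminating $R$ yields

$$
(\theta_i-\theta_j)\,M_{ij}=\theta_iM_{jj}-\theta_jM_{ii}.
$$

Each entry with $\theta_i\ne\theta_j$ thus costs $\mathcal O(1)$.

*Equal parameters.* Group the players by their value of $\theta_r$. By the symmetry of (4), all off-diagonal entries within a group coincide, so at most $p/2$ entries remain to be computed. For such an entry, let $u_m$ be the sum of $\boldsymbol\theta^U$ over the sets of size $m$ containing both $i$ and $j$. Adjoining $j$ to the sets that contain $i$ but not $j$ gives

$$
u_1=0,\qquad u_{m+1}=\theta_j\big(v_{m,i}(\boldsymbol\theta)-u_m\big).
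$$

Hence $M_{ij}=c\sum_m w_m^2u_m$ costs $\mathcal O(p)$ per group, and $\mathcal O(p^2)$ over all groups. ∎
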